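# Compensated Truncation for Jointly Owned Data with Random Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized truncation releases a sum under *personalized differential privacy (PDP)* by cutting each user's contribution down to a multiple of that user's budget. We ask how much of the lost mass can be recovered when the budgets are assigned at random, independently of the data. We consider non-negative integer values, each owned by at most $\ell=O(1)$ users, and i.i.d. budgets from a known distribution on $[0,1]$. The benchmark is the error of the best private mechanism tailored to the instance and its sub-instances. We bound it from below by an explicit function of the users' total contributions. For uniformly distributed budgets this function is their 3-norm, whereas the error of truncation is their 2-norm. We then give a polynomial-time mechanism that, with probability 0.9, meets the bound within a factor $\kappa^{2\ell}\,\mathrm{polylog}\,N$, where $\kappa$ is the ratio of the largest budget to the mean budget and $N$ is a public bound on the sum. For constant $\kappa$, it is therefore instance-optimal up to logarithmic factors on edge counting, triangle counting and other join aggregates. For $\ell=1$, the dependence on $\kappa$ can be removed. For every $\ell\ge2$ it cannot: under some budget distributions, every mechanism loses a factor $\kappa^{\Omega(\ell)}$ on some instance.

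## 1 INTRODUCTION

Under personalized differential privacy [13], every user $u$ has an individual privacy budget $\Phi(u)$. We study the problem of releasing $\mathrm{Sum}(\mathbf I)=\sum_e\mathbf I(e)$, where each value $\mathbf I(e)\ge0$ is owned by a set $e$ of at most $\ell$ users. The case $\ell=1$ is called tuple-level PDP. Larger $\ell$ covers subgraph counting under node privacy, as well as count and sum queries over joins with foreign keys [7, 19]. We write $d_u=\sum_{e\ni u}\mathbf I(e)$ for the total contribution of $u$, and $d$ for the vector of totals.

*Personalized truncation.* Sun, Dong, Qiu and Yi [19] use a linear program to reduce the values until the total of each user is at most $\lambda\Phi(u)$, and then add Laplace noise of scale $\lambda$. For every $\Phi$, they come within logarithmic factors of the best $\lambda$. The mass removed lies between $\frac1\ell\sum_u(d_u-\lambda\Phi(u))_+$ and $\sum_u(d_u-\lambda\Phi(u))_+$. For constant $\ell$, their benchmark is thus of order

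$$\min_{\lambda}\Big(\lambda+\sum_u\big(d_u-\lambda\Phi(u)\big)_+\Big).\tag{1}$$

*Random budgets.* A guarantee for every $\Phi$ has to write off the removed mass, since the conservative users might own anything. In the experiments of [19], however, budgets are assigned at random, independently of the data. In that situation the liberal users can stand in for the conservative ones.

**Example 1.1.** Count the edges of an $n$-cycle whose nodes have independent budgets, uniform on $[0,1]$. Truncation at scale $\lambda\ge2$ removes $\Theta(n/\lambda)$ edges in expectation, so its error is $\Theta(\sqrt n)$. Suppose instead that the degree bound 2 is known. Discard the nodes with budget below $\theta$, count the remaining edges, and divide by $(1-\theta)^2$. This is unbiased, has standard deviation $O(\sqrt{n\theta})$, and needs noise $O(1/\theta)$. Taking $\theta=n^{-1/3}$ gives error $O(n^{1/3})$. □

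This raises the question of the present paper: *what is the optimal error on a given instance when budgets are random, and can one mechanism attain it on all instances?*

One threshold is not enough (Example 4.2), because users with larger totals need higher thresholds. Under joint ownership, this leads to a circularity. The threshold of $u$ should depend on $d_u$, but $d_u$ includes values shared with conservative users, who must have almost no effect on the output. If those values are left out, the thresholds of co-owners depend on each other's budgets, and the rescaling is no longer unbiased.

*Our results.* Let the budgets be i.i.d. from a known distribution on $[0,\varepsilon]$, where $\varepsilon\le1$, with mean $\mu$. Put $\kappa=\varepsilon/\mu$, and let $N$ be a public bound on the sum. Let $\mathrm{OPT}(\mathbf I)$ be the least error of a private mechanism that is designed for $\mathbf I$ and must be accurate on all its sub-instances. All error bounds hold with probability 0.9 over the budgets and the mechanism, and $\ell$ is constant. Section 3.2 defines an explicit function $\mathcal E(\mathbf I)$ of the totals, for which we prove the following.

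1. For every distribution and every instance, $\mathrm{OPT}(\mathbf I)=\Omega(\mathcal E(\mathbf I))$ (Theorem 5.1).
2. For $\ell=1$ and every distribution, $\mathrm{OPT}(\mathbf I)=\Theta(\mathcal E(\mathbf I))$, and one mechanism has error $O(\log N\log\log N)\cdot\mathcal E(\mathbf I)$ on all nonzero instances (Theorem 4.1).
3. For every $\ell$, a polynomial-time mechanism has error $O(\kappa^{2\ell}\log^{\ell+1}N\log\log N)\cdot\mathcal E(\mathbf I)$ on all nonzero instances (Theorem 6.5).
4. For every $\ell\ge2$, there are distributions under which every mechanism has error $\Omega(\kappa^{\lfloor\ell/2\rfloor/3})\cdot\mathrm{OPT}(\mathbf I)$ on some instance. This factor is polynomial in $N$ (Theorem 7.1).

The last two are the main results. Together they show that, up to logarithms, the worst-case cost of not knowing the instance is $\kappa^{\Theta(\ell)}$ once values are jointly owned. The parameter $\kappa$ does not involve the smallest budget, and it is about 2 for the default specification in [19]. Two distributions with $\kappa=2$ illustrate the gain, up to constant factors:

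| Budget distribution | Expected truncation error, best fixed $\lambda$ | $\mathcal E(\mathbf I)$ |
|---|---|---|
| $0$ or $1$, equally likely | $\Vert d\Vert_1$ | $\Vert d\Vert_2$ |
| uniform on $[0,1]$ | $\Vert d\Vert_2$ | $\Vert d\Vert_3$ |

Our mechanisms are private for every $\Phi$, and only their accuracy relies on random assignment. They do not keep the guarantee (1) when budgets are correlated with the data. Section 4 shows that no mechanism can offer both guarantees.

## 2 RELATED WORK

PDP and its sampling mechanism are due to Jorgensen, Yu and Cormode [13]. The truncation mechanism of [19] extends R2T [7], which builds on the flow-based truncation of [14]. These guarantees concern a fixed privacy specification. Our benchmark follows the practice of comparing against mechanisms that must be accurate on sub-instances [6, 7, 12].

The closest model to ours is that of Chaudhuri and Courtade [3], who permute the data at random against a fixed vector of budgets. They bound the worst-case error of the mean over datasets in $[0,1]^n$. For i.i.d. bounded data, Fallah et al. [9] and Chaudhuri, Miagkov and Courtade [4] use weights proportional to $\min\{s,\Phi(u)\}$, with one saturation level $s$ for all users. Cyffers and Ziani [5] show that a single budget threshold is within polylogarithmic factors of the best such weighting. Dong and Ge [8] obtain near-optimal rates for Gaussian means. These works have one value per user and give minimax bounds. We know of no earlier instance-specific bound for random budgets, and no earlier analysis of them under joint ownership.

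Several of our tools are borrowed. Inverse-probability weighting goes back to Horvitz and Thompson [11], and is used for censored data [17] and for subgraph counts under vertex sampling [15]. We choose the noise scale by Lepski's method [16], in the form given in [10]. Our lower bounds combine a privacy coupling with a Kullback–Leibler (KL) bound, as in [4]. Lemma 6.2 uses a planting argument like the one in [18]. Our linear program uses fractional user deletions as in [2], and the homogenization of disjunctive programming [1].

## 3 PRELIMINARIES

### 3.1 The Privacy Model

We use the model of [19]. An instance $\mathbf I$ assigns a non-negative integer $\mathbf I(e)$ to every nonempty set $e$ of at most $\ell$ users from a countable universe. It has $n<\infty$ nonzero values, and sums over $e$ range over these. We write $\mathbf J\preceq\mathbf I$ if $\mathbf J$ arises from $\mathbf I$ by setting some values to zero. Two instances are *neighbors at $u$* if one arises from the other by zeroing some values, all of which have $u$ as an owner.

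**Definition 3.1.** A mechanism $\mathcal M$ is *$\Phi$-PDP* if $\Pr[\mathcal M(\mathbf I)\in Y]\le e^{\Phi(u)}\Pr[\mathcal M(\mathbf I')\in Y]$ for all users $u$, all neighbors $\mathbf I,\mathbf I'$ at $u$, and all events $Y$.

The budgets $\Phi(u)$ are independent copies of a random variable $\phi\in[0,\varepsilon]$, where $\varepsilon\le1$ and $\mu=\mathbb E\phi>0$. They are drawn after the instance is fixed. Mechanisms know $\Phi$ and the distribution of $\phi$. We call a mechanism *private* if it is $\Phi$-PDP for every $\Phi$ with values in the support of $\phi$.

**Definition 3.2.** $\mathrm{OPT}(\mathbf I)$ is the infimum of all $\alpha$ for which some private $\mathcal M$ satisfies
$$\Pr_{\Phi,\mathcal M}\big[|\mathcal M(\mathbf J,\Phi)-\mathrm{Sum}(\mathbf J)|>\alpha\big]\le0.1\quad\text{for every }\mathbf J\preceq\mathbf I.$$

The mechanism in this definition may depend on $\mathbf I$ in any way. The sub-instances are there to stop it from simply printing $\mathrm{Sum}(\mathbf I)$.

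Our algorithms receive a bound $N\ge\max\{1,\mathrm{Sum}(\mathbf I)\}$, which is needed only for accuracy. Put $t=\lceil\log_2(\ell N)\rceil+2$. Hidden constants depend only on $\ell$. Running times assume exact arithmetic and Laplace sampling, and that the functions of $\phi$ defined below can be evaluated.

### 3.2 The Error Benchmark

For $x\ge0$, let $\sigma(x)\in[0,\varepsilon]$ be the least $s\ge0$ with $\mathbb E\min\{s,\phi\}=\min\{x,\mu\}$. Note that $\sigma(x)\ge\min\{x,\mu\}$. Define

$$V(x)=\operatorname{Var}\big(\min\{\sigma(x),\phi\}\big),\qquad \Psi(x)=(x-\mu)_++V(x),$$

$$\mathcal E(\mathbf I)=\inf\Big\{\lambda>0:\ \sum_u\Psi(d_u/\lambda)\le1\Big\}.$$

The function $V$ is non-decreasing, because $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$ for an independent copy $X'$, and $|\min\{s,a\}-\min\{s,b\}|$ is non-decreasing in $s$. Hence $\mathcal E(\mathbf J)\le\mathcal E(\mathbf I)$ for $\mathbf J\preceq\mathbf I$, and every $\lambda>\mathcal E(\mathbf I)$ satisfies

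$$\sum_u(d_u-\lambda\mu)_+\le\lambda,\qquad\sum_uV(d_u/\lambda)\le1.\tag{2}$$

Since $\phi\le1$, we have $V(x)\le\min\{x,\mu\}$, so $x-1\le\Psi(x)\le x$. For nonzero $\mathbf I$, this gives $\frac12\le\frac12\max_ud_u\le\mathcal E(\mathbf I)\le\ell N$.

**Example 3.3.** If $\Psi(x)=\Theta(x^a)$ on $[0,2]$, then $\mathcal E(\mathbf I)=\Theta(\|d\|_a)$. For $\phi$ uniform on $\{0,1\}$, we have $V(x)=x^2$ when $x\le\frac12$, so $a=2$. For $\phi$ uniform on $[0,1]$ and $x\le\frac12$, we have $x\le\sigma(x)\le2x$ and $V=\sigma^3/3-\sigma^4/4$, so $a=3$. In comparison, $\mathbb E(d_u-\lambda\phi)_+$ is $\Theta(d_u)$ in the first case and $\Theta(\min\{d_u,d_u^2/\lambda\})$ in the second. This gives the table in Section 1. □

### 3.3 PDP Basics

If a statistic changes by at most $\lambda\Phi(u)$ between neighbors at $u$, then adding $\lambda\,\mathrm{Lap}(1)$ makes it $\Phi$-PDP. Budgets add under composition [13]. Our lower bounds use the following standard fact.

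**Lemma 3.4.** Let $\mathcal M$ be $\Phi$-PDP. Suppose $\mathbf J$ and $\mathbf J'$ are joined by a chain of neighbors at $u_1,\dots,u_k$, and their sums differ by more than $2\alpha$. Then the probabilities that $\mathcal M$ errs by more than $\alpha$ on $\mathbf J$ and on $\mathbf J'$ add up to at least $1-\sum_i(1-e^{-\Phi(u_i)})\ge1-\sum_i\Phi(u_i)$.

*Proof.* A step at $u$ changes the probability of any event by at most $1-e^{-\Phi(u)}$. The two sets of accurate outputs are disjoint. □

Both of our mechanisms choose their noise scale with Algorithm 1.

> **Algorithm 1: Scale selection**
>
> Input: $\mathbf I$, $\Phi$, statistics $F_\lambda$, constants $C_1,C_2$.
>
> 1. Let $C=C_2+tC_1\ln(20t)$.
> 2. For $i=1,\dots,t$, let $\lambda_i=2^{i-1}$. Let $Q_i$ be the closed interval of radius $C\lambda_i$ around $F_{\lambda_i}(\mathbf I,\Phi)+tC_1\lambda_i\,\mathrm{Lap}(1)$.
> 3. Find the least $i$ with $Q_i\cap\dots\cap Q_t\ne\emptyset$, and return the midpoint of this intersection.

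**Lemma 3.5.** Let the statistics $F_\lambda$ use coins that are independent of the instance. Suppose that the following hold for each $\lambda\in\{\lambda_1,\dots,\lambda_t\}$.

- (a) For every $\Phi$ and all values of the coins, $F_\lambda$ changes by at most $C_1\lambda\Phi(u)$ between neighbors at $u$.
- (b) If $\lambda>\mathcal E(\mathbf I)$, then $|F_\lambda-\mathrm{Sum}(\mathbf I)|\le C_2\lambda$ with probability at least $1-\frac1{20t}$.

Then Algorithm 1 is $\Phi$-PDP for every $\Phi$. On nonzero $\mathbf I$, its error is at most $4C\,\mathcal E(\mathbf I)$ with probability at least 0.9.

*Proof.* By (a), each interval is $(\Phi/t)$-PDP, so privacy follows by composition.

By (b), the Laplace tail bound and a union bound, with probability at least 0.9 every $Q_i$ with $\lambda_i>\mathcal E(\mathbf I)$ contains $\mathrm{Sum}(\mathbf I)$. Let $i^*$ be the first such index. It exists and satisfies $\lambda_{i^*}\le2\mathcal E(\mathbf I)$, because $\frac12\le\mathcal E(\mathbf I)<\lambda_t$. Step 3 selects some $i\le i^*$, so the output and the true sum both lie in $Q_{i^*}$. □

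## 4 SUM ESTIMATION UNDER TUPLE-LEVEL PDP

We begin with $\ell=1$. Personalized truncation credits $u$ with $\min\{d_u,\lambda\Phi(u)\}$. *Compensated truncation* keeps the same cap, but first raises $d_u$ just enough to make up for the expected loss:

$$F_\lambda(\mathbf I,\Phi)=\sum_u\min\big\{\lambda\sigma(d_u/\lambda),\ \lambda\Phi(u)\big\}.\tag{3}$$

**Theorem 4.1.** Let $\ell=1$. Algorithm 1, run on (3) with $C_1=1$ and $C_2=1+2\ln(40t)$, is $\Phi$-PDP for every $\Phi$. For every budget distribution and every nonzero $\mathbf I$, its error is $O(t\log t)\cdot\mathcal E(\mathbf I)$ with probability at least 0.9. Moreover, $\mathrm{OPT}(\mathbf I)\le13\,\mathcal E(\mathbf I)$.

*Proof.* For privacy, the term of $u$ lies in $[0,\lambda\Phi(u)]$ and no other term depends on $u$. This is condition (a).

For utility, let $\lambda>\mathcal E(\mathbf I)$. The terms are independent and lie in $[0,\lambda]$. The term of $u$ has mean $\min\{d_u,\lambda\mu\}$ and variance $\lambda^2V(d_u/\lambda)$. By (2), the bias of $F_\lambda$ is at most $\lambda$ and its variance is at most $\lambda^2$. With $L=\ln(40t)$, Bernstein's inequality bounds the probability of a deviation above $2L\lambda$ by $2e^{-L}=\frac1{20t}$. This is condition (b).

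For the last claim, fix $\lambda=2\mathcal E(\mathbf I)$. On every $\mathbf J\preceq\mathbf I$, the private mechanism $F_\lambda+\lambda\,\mathrm{Lap}(1)$ has mean squared error at most $4\lambda^2$. Now apply Markov's inequality. □

*Compare with a single threshold.* For bounded data, one budget threshold is nearly as good as personalized weights [5]. This fails for instance-specific error.

**Example 4.2.** Let $\phi$ be uniform on $[0,1]$. Take $m$ users with value 1 and $m^{1/7}$ users with value $m^{2/7}$. Then $\mathcal E(\mathbf I)=\Theta(m^{1/3})$, and truncation has error $\Theta(m^{1/2})$.

Suppose we clip values at $\tau$, discard budgets below $\theta$, divide by $1-\theta$, and add Laplace noise of scale $\tau/(\theta(1-\theta))$. If $\tau\le m^{2/7}/2$, the bias is at least $m^{3/7}/2$. Otherwise the noise is $\Omega(m^{2/7}/\theta)$ and the sampling deviation is $\Omega(\sqrt{m\theta})$. In both cases the root mean squared error is $\Omega(m^{3/7})$. □

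*Compare with personalized truncation.* The guarantee of [19] and ours exclude each other. Let $n$ users each have value 1, and let $\phi$ be uniform on $\{1/n,1\}$. Here $V(x)=(x-1/n)^2$ for $1/n\le x\le\mu$, so $\mathcal E(\mathbf I)=\Theta(\sqrt n)$.

Given $\Phi$, let $\mathbf J$ keep only the users with budget 1. The benchmark (1) on $\mathbf J$ is at most 1. A mechanism that meets it within logarithmic factors for every $\Phi$ outputs $\mathrm{Sum}(\mathbf J)\pm\mathrm{polylog}\,n$ on $\mathbf J$ with probability 0.9. The deleted users have total budget at most 1, so it does the same on $\mathbf I$ with probability at least $0.9/e$. Since $\mathrm{Sum}(\mathbf J)\le2n/3$ with high probability, its error on $\mathbf I$ is $\Omega(n)$.

## 5 A LOWER BOUND

For fixed budgets, a deletion is hidden when the deleted users have a small total budget. For random budgets, it must also appear unrelated to the budgets, since otherwise the mechanism could notice the gap and fill it. The next proof constructs a deletion with both properties.

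**Theorem 5.1.** For every $\ell$, every budget distribution and every instance, $\mathrm{OPT}(\mathbf I)\ge\mathcal E(\mathbf I)/(1280\,\ell^{5/2})$.

*Proof.* Let $\mathcal M$ attain error $\alpha$ in Definition 3.2. Fix $0<\lambda<\mathcal E(\mathbf I)$ and put $x_u=d_u/\lambda$, so that $\sum_u\Psi(x_u)>1$. We consider only users with $d_u>0$.

*Choosing the deletion rates.* We first find functions $y_u:[0,\varepsilon]\to[0,1]$ such that

$$g:=\sum_ux_u\,\mathbb Ey_u(\phi)=\tfrac12,\qquad a:=\sum_u\mathbb E[\phi\,y_u(\phi)]\le\tfrac12,\qquad v:=\sum_u\operatorname{Var}y_u(\phi)\le\tfrac12.\tag{4}$$

If $\sum_u(x_u-\mu)_+>\frac12$, start with the constants $y_u=\mathbb 1[x_u>\mu]$. Then $g-a>\frac12$ and $v=0$.

Otherwise $\sum_uV(x_u)>\frac12$. Start with $y_u=(\sigma(x_u)-\phi)_+$, and let $m_u=\min\{\sigma(x_u),\phi\}=\sigma(x_u)-y_u$. Since $\phi y_u=m_uy_u$,

$$\mathbb E[\phi y_u]=\mathbb Em_u\,\mathbb Ey_u-V(x_u)\le x_u\,\mathbb Ey_u-V(x_u).$$

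Thus $g-a\ge\sum_uV(x_u)=v>\frac12$.

In both cases $g\ge\max\{a,v,\frac12\}$. Multiplying every $y_u$ by $1/(2g)\le1$ gives (4).

*Hiding the deletion.* Let $r=1-\frac1{2\ell}$ and $\eta=\frac1{20\sqrt\ell}$. Put each user into a set $A$ independently with probability $r$. Remove each $u\in A$ independently with probability $\eta\,y_u(\Phi(u))$, leaving a set $A'$. Let $\mathbf J$ and $\mathbf J'$ keep the values whose owners all lie in $A$ and in $A'$, respectively.

Since $\mathbf J$ is independent of $\Phi$, the mechanism errs by more than $\alpha$ on $\mathbf J$ with probability at most 0.1.

Next compare $A'$ with a set $A''$ that is independent of $\Phi$ and contains each $u$ independently with probability $\pi_u=r(1-\eta\,\mathbb Ey_u)$. We have $\pi_u\ge r/2$ and $1-\pi_u\ge\frac1{2\ell}$. Bounding the KL divergence of Bernoulli variables by their $\chi^2$ divergence,

$$\mathrm{KL}\big((\Phi,A')\,\|\,(\Phi,A'')\big)\le\sum_u\frac{r^2\eta^2\operatorname{Var}y_u}{\pi_u(1-\pi_u)}\le2\ell\eta^2.$$

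By Pinsker's inequality, the total variation distance is at most 0.05. So the mechanism errs on $\mathbf J'$ with probability at most 0.15.

The expected total budget of $A\setminus A'$ is at most $\eta/2\le0.025$. Put $\Gamma=\mathrm{Sum}(\mathbf J)-\mathrm{Sum}(\mathbf J')$. Averaging Lemma 3.4 over $(\Phi,A,A')$ yields

$$\Pr[\Gamma>2\alpha]\le0.275.\tag{5}$$

*The deleted mass.* Write $\Gamma=\sum_e\mathbf I(e)X_e$, where $X_e=\mathbb 1[e\subseteq A,\ e\not\subseteq A']$. Since $r^\ell\ge\frac12$,

$$\mathbb EX_e\ge\frac\eta2\max_{u\in e}\mathbb Ey_u\ge\frac\eta{2\ell}\sum_{u\in e}\mathbb Ey_u,\qquad\text{so}\qquad\mathbb E\Gamma\ge\frac{\eta\lambda}{4\ell}.$$

Let $d_{\max}=\max_ud_u$. The variables $X_e$ and $X_f$ are independent for disjoint $e$ and $f$. Therefore $\operatorname{Var}\Gamma\le\ell\,d_{\max}\,\mathbb E\Gamma$.

If $d_{\max}\le\mathbb E\Gamma/(8\ell)$, Chebyshev's inequality gives $\Pr[\Gamma\ge\mathbb E\Gamma/2]\ge\frac12$. Then (5) forces $\alpha\ge\mathbb E\Gamma/4\ge\eta\lambda/(16\ell)$.

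Otherwise, apply Lemma 3.4 to $\mathbf I$ and the neighbor that deletes all values of a user with total $d_{\max}$. Since $e^{-1}>0.2$, we obtain $\alpha\ge d_{\max}/2\ge\eta\lambda/(64\ell^2)$.

In both cases $\alpha\ge\lambda/(1280\,\ell^{5/2})$. Letting $\lambda$ tend to $\mathcal E(\mathbf I)$ completes the proof. □

The proofs of Theorems 4.1 and 5.1 use only the independence of the budgets. They remain valid when each user has a separate distribution and a corresponding function $\Psi_u$. For deterministic budgets, $\Psi_u(x)=(x-\Phi(u))_+$, and $\mathcal E(\mathbf I)$ is within a factor 2 of (1).

## 6 SUM ESTIMATION UNDER USER-LEVEL PDP

We now allow joint ownership. To break the circularity described in Section 1, we set aside a random group of liberal users, the *pilots*, and let only their data decide the thresholds of other users' values. Conditioned on the choice of pilots, the thresholds are fixed, so rescaling is exactly unbiased. A linear program then limits the influence of every user, including the pilots.

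Let $q(\theta)=\Pr[\phi<\theta]$, and set

$$p=\frac1{2\kappa},\qquad P=(4\kappa)^\ell,\qquad R=\lceil\log_2(40t\ell N)\rceil,\qquad H=2(4\kappa R)^{\ell-1}.$$

From $2p\varepsilon=\mu\le p\varepsilon+\varepsilon\Pr[\phi\ge p\varepsilon]$, we get $\Pr[\phi\ge p\varepsilon]\ge p$.

### 6.1 Pilot Users

Each user with $\Phi(u)\ge p\varepsilon$ joins the pilot set $Z$ independently with probability $\frac{p/2}{1-q(p\varepsilon)}$. Over the randomness of $\Phi$ and these coins, $Z$ contains each user independently with probability $p/2$.

For $0<\theta\le p\varepsilon$, let

$$\rho(\theta)=\Pr[\Phi(u)\ge\theta\mid u\notin Z]=\frac{1-q(\theta)-p/2}{1-p/2}\ge\frac p2.$$

Give each value the weight

$$h_e(\theta)=\prod_{u\in e\setminus Z}\frac{\mathbb 1[\Phi(u)\ge\theta]}{\rho(\theta)}.$$

**Lemma 6.1.** We have $0\le h_e(\theta)\le P$, and $h_e(\theta)=0$ if some owner of $e$ has budget below $\theta$. Conditioned on $Z$, each $h_e(\theta)$ has mean 1. The conditional covariance of $h_e(\theta)$ and $h_f(\theta)$ is at most $\ell Pq(\theta)$, and is zero if $e\cap f=\emptyset$.

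*Proof.* Pilots have budget at least $\theta$, and $1/\rho\le2/p=4\kappa$. This gives the first two claims. Given $Z$, the factors are independent with mean 1 and second moment $1/\rho$. If $e$ and $f$ share $k$ non-pilots, their covariance is $\rho^{-k}-1\le k(\rho^{-1}-1)\rho^{-(k-1)}$. Finally, $\rho^{-1}-1=q/(1-q-p/2)\le2q/p$. □

Call $f$ a *witness* for $e$ if $f\cap e\ne\emptyset$ and $f\setminus e\subseteq Z$. Define

$$w(e)=\sum_{f\text{ witness for }e}\mathbf I(f).$$

Every $e$ is its own witness, so $1\le\mathbf I(e)\le w(e)\le\sum_{u\in e}d_u$. A non-pilot outside $e$ has no effect on $w(e)$.

The quantity $w(e)$ will stand in for the totals of the owners of $e$. It can be far smaller than those totals. What we need is that no user has much mass on values with small $w(e)$.

**Lemma 6.2.** With probability at least $1-\frac1{40t}$ over $Z$,

$$\sum_{e\ni u}\frac{\mathbf I(e)}{w(e)}\le H\quad\text{for every user }u.\tag{6}$$

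*Proof.* Fix $u$ and let $\pi=p/(2R)$. Since $1-(1-\pi)^R\le p/2$, we may couple $Z$ with independent sets $Z_1,\dots,Z_R\subseteq Z$, each containing every user independently with probability $\pi$.

For a set $X$ of users, let $m(X)$ be the sum of $\mathbf I(f)$ over all $f\ni u$ with $f\setminus\{u\}\subseteq X$. For $e\ni u$, every $f$ counted in $m(Z_i\cup e)$ is a witness for $e$. So the left side of (6) is at most

$$Y_i=\sum_{e\ni u}\frac{\mathbf I(e)}{m(Z_i\cup e)}$$

for every $i$.

The set $Z_i\cup(e\setminus\{u\})$ is distributed as $Z_i$ conditioned on containing $e\setminus\{u\}$. This event has probability at least $\pi^{\ell-1}$. Moreover, $m(X)$ does not depend on whether $u\in X$. With the convention $0/0=0$,

$$\mathbb EY_i\le\pi^{1-\ell}\;\mathbb E\left[\frac{\sum_{e\ni u}\mathbf I(e)\,\mathbb 1[e\setminus\{u\}\subseteq Z_i]}{m(Z_i)}\right]\le\pi^{1-\ell}=\frac H2,$$

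because the numerator equals $m(Z_i)$. By Markov's inequality and independence, all $Y_i$ exceed $H$ with probability at most $2^{-R}$. A union bound over the at most $\ell N$ users who own a value finishes the proof. □

In particular, (6) implies that for every $u$ and every $K>0$,

$$\sum_{e\ni u:\ w(e)<2K}\mathbf I(e)\le2HK.\tag{7}$$

### 6.2 A Stable Linear Program

Let $\chi(s)=\min\{1,(2-s)_+\}$. It equals 1 for $s\le1$ and 0 for $s\ge2$. We would like to release

$$T(K,\theta)=\sum_eh_e(\theta)\,\mathbf I(e)\,\chi\big(w(e)/K\big).$$

This is not stable in the worst case: (7) may fail, and adding one pilot's data may raise $w(e)$ for many values at once. We therefore allow each pilot $v$ to be switched off to an extent $y_v$, at a price.

Fix a scale $\lambda$, and put $D=\lambda\varepsilon$ and $\Lambda=2\ell PHD$. Write $y(X)=\sum_{v\in X}y_v$. Let $G(K,\theta)$ be the optimum of

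$$\begin{aligned}
\max\quad&\sum_eh_e(\theta)\,\mathbf I(e)\,z_e-\Lambda\sum_{v\in Z}y_v\\
\text{s.t.}\quad&z_e\le2r_e-\frac1K\sum_{f\text{ witness for }e}\mathbf I(f)\,\big(r_e-y(f\setminus e)\big)_+&&\text{for all }e,\\
&\sum_{e\ni u}\mathbf I(e)\,z_e\le2HK&&\text{for all }u,\\
&0\le z_e\le r_e\le1,\qquad0\le y_v\le1.
\end{aligned}\tag{8}$$

When $y=0$, the first and last constraints allow exactly $0\le z_e\le\chi(w(e)/K)$. Pilots who own nothing can be omitted, and each positive part can be replaced by an auxiliary variable. So (8) is a feasible, bounded linear program of size $O(n^2)$.

**Lemma 6.3.** For every $\Phi$ and every resulting $Z$, the value $G(K,\theta)$ changes between neighbors at $u$ by at most

$$\Phi(u)\Big(\frac{2PHK}\theta+\frac\Lambda{p\varepsilon}\Big).$$

*Proof.* Take an optimal solution for one of the two instances. Set $z_e=r_e=0$ for all $e\ni u$. If $u\in Z$, also set $y_u=1$. We claim that the result is feasible for the other instance.

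The first constraint is trivial for $e\ni u$. For $e\not\ni u$, the two instances can differ only in witnesses $f\ni u$. Such witnesses exist only if $u\in Z$, and then $y(f\setminus e)\ge1\ge r_e$, so their terms vanish. The other terms of the sum do not increase. The remaining constraints are clearly preserved.

By Lemma 6.1 and the second constraint, the objective drops by at most
$$2PHK\cdot\mathbb 1[\Phi(u)\ge\theta]+\Lambda\cdot\mathbb 1[u\in Z].$$
Pilots have budget at least $p\varepsilon$, so this is within the stated bound. The argument is symmetric in the two instances. □

**Lemma 6.4.** If (6) holds and $\lambda>\mathcal E(\mathbf I)$, then $0\le G(K,\theta)-T(K,\theta)\le2\ell PH\lambda$.

*Proof.* For the lower bound, take $y=0$, $z_e=\chi(w(e)/K)$ and $r_e=\mathbb 1[w(e)<2K]$. This is feasible by (7).

For the upper bound, take any feasible solution, and let $\Delta_e=\sum_f\mathbf I(f)\,y(f\setminus e)$, summed over the witnesses for $e$. Dropping the positive parts in the first constraint gives

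$$z_e\le r_e\Big(2-\frac{w(e)}K\Big)+\frac{\Delta_e}K.$$

We deduce that

$$z_e\le\chi\big(w(e)/K\big)+\frac{2\Delta_e}{w(e)}.\tag{9}$$

If $w(e)\le K$, this follows from $z_e\le1$. If $K<w(e)\le2K$, it follows from $r_e\le1$ and $1/K\le2/w(e)$. If $w(e)>2K$, we use $r_e\ge z_e$ to get $z_e(w(e)-K)\le\Delta_e$, and $w(e)-K\ge w(e)/2$.

A witness for $e$ intersects $e$. Hence, by (6),

$$\sum_e\frac{\mathbf I(e)\Delta_e}{w(e)}\le\sum_f\mathbf I(f)\,y(f\cap Z)\sum_{u\in f}\sum_{e\ni u}\frac{\mathbf I(e)}{w(e)}\le\ell H\sum_{v\in Z}y_vd_v.$$

Together with (9), this shows that the objective is at most

$$T(K,\theta)+2\ell PH\sum_{v\in Z}y_v(d_v-D).$$

Since $D\ge\lambda\mu$, the last sum is at most $\lambda$ by (2). □

### 6.3 The Mechanism

Algorithm 2 divides the values into overlapping layers according to $w(e)$. The layer with $w(e)\approx K$ is estimated with a threshold proportional to $K$.

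> **Algorithm 2: Compensated truncation under user-level PDP, at scale $\lambda$**
>
> Input: $\mathbf I$, $\Phi$, $\lambda$.
>
> 1. Draw the pilot set $Z$.
> 2. Let $\mathcal K$ be the set of numbers $K\in\{1,2,4,\dots\}$ with $K<4\ell D$.
> 3. For each $K\in\mathcal K$, let $\theta_K=pK/(8\ell\lambda)$, and solve (8) for $G(K,\theta_K)$ and $G(K/2,\theta_K)$.
> 4. Return $F_\lambda=\sum_{K\in\mathcal K}\big(G(K,\theta_K)-G(K/2,\theta_K)\big)$.

Note that $\theta_K\le p\varepsilon$, as required. Also, $|\mathcal K|\le2t$ for every $\lambda\le\lambda_t$.

**Theorem 6.5.** Run Algorithm 1 on the statistics of Algorithm 2, with

$$C_1=144\,t\ell\kappa PH,\qquad C_2=2+4t\ell PH+46t\sqrt{40t\ell^3\kappa^3PH}.$$

The resulting mechanism is $\Phi$-PDP for every $\Phi$, and solves $O(t^2)$ linear programs of size $O(n^2)$. For i.i.d. budgets and every nonzero $\mathbf I$, with probability at least 0.9 its error is

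$$O\big(\kappa^{2\ell}\,t^{\ell+1}\log t\big)\cdot\mathcal E(\mathbf I)=O\big(\kappa^{2\ell}\,t^{\ell+1}\log t\big)\cdot\mathrm{OPT}(\mathbf I).$$

*Proof.* We verify the two conditions of Lemma 3.5, beginning with privacy. By Lemma 6.3, each program changes between neighbors at $u$ by at most

$$\Phi(u)\cdot\frac{(16+2)\,\ell PH\lambda}p=36\,\ell\kappa PH\lambda\,\Phi(u).$$

There are at most $4t$ programs in $F_\lambda$, which gives condition (a).

For utility, let $\lambda>\mathcal E(\mathbf I)$, and condition on a set $Z$ that satisfies (6). Define

$$c_{e,K}=\mathbf I(e)\Big(\chi\big(w(e)/K\big)-\chi\big(2w(e)/K\big)\Big),\qquad X_K=\sum_ec_{e,K}\,h_e(\theta_K),\qquad X=\sum_{K\in\mathcal K}X_K.$$

By Lemma 6.4, $|F_\lambda-X|\le4t\ell PH\lambda$. The coefficients $c_{e,K}$ are determined by $Z$ and lie in $[0,\mathbf I(e)]$. They vanish unless $K/2<w(e)<2K$.

Call a user $v$ *heavy* if $d_v>2D$. By (2), the totals of the heavy users add up to at most $2\lambda$.

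*Bias.* Let $K^*$ be the largest element of $\mathcal K\cup\{\frac12\}$, so that $K^*\ge2\ell D$. Since $w(e)\ge1$, we have $\chi(2w(e))=0$. The layers therefore telescope:

$$\mathbb E[X\mid Z]=\sum_e\mathbf I(e)\,\chi\big(w(e)/K^*\big).$$

If $\chi(w(e)/K^*)<1$, then $w(e)>2\ell D$, so $e$ has a heavy owner. The bias is thus at most $2\lambda$.

*Variance.* By (7), $\sum_{e\ni u}c_{e,K}\le2HK$ for every $u$. Also, every $e$ with $c_{e,K}>0$ has an owner $v$ with $d_v>K/(2\ell)$. Lemma 6.1 now gives

$$\operatorname{Var}(X_K\mid Z)\le\ell Pq(\theta_K)\cdot2\ell HK\sum_ec_{e,K}\le2\ell^2PH\sum_{v:\ d_v>K/(2\ell)}Kd_v\,q(\theta_K).\tag{10}$$

The heavy users contribute at most $4\ell D\cdot2\lambda\le8\ell\lambda^2$ to the last sum.

Consider any other $v$ in that sum, and put $x=d_v/\lambda\le2\varepsilon$. Then $K<2\ell\lambda x$ and $\theta_K\le px/4$, so its term is at most $2\ell\lambda^2x^2q(px/4)$. To relate this to $V(x)$, note that $\sigma(x)\ge\min\{x,\mu\}\ge px$ and $p\varepsilon\ge px/2$. So $\min\{\sigma(x),\phi\}$ is at least $px/2$ with probability at least $p$. It is below $px/4$ with probability at least $q(px/4)$. Comparing two independent copies,

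$$V(x)\ge p\cdot q(px/4)\cdot(px/4)^2.$$

By (2), these users contribute at most $32\ell\lambda^2/p^3=256\,\ell\kappa^3\lambda^2$ in total.

It follows that (10) is at most $528\,\ell^3\kappa^3PH\lambda^2$. Adding standard deviations over the layers, $X$ has conditional standard deviation at most $46t\sqrt{\ell^3\kappa^3PH}\,\lambda$.

Apply Chebyshev's inequality with failure probability $\frac1{40t}$, and add the failure probability of Lemma 6.2. This gives condition (b).

Finally, $R=O(t)$, so $\kappa PH=O(\kappa^{2\ell}t^{\ell-1})$. Since $\sqrt{\kappa^3PH}\le\kappa PH$, the constant in Algorithm 1 is $C=O(\kappa^{2\ell}t^{\ell+1}\log t)$. The comparison with $\mathrm{OPT}(\mathbf I)$ is Theorem 5.1. □

## 7 THE COST OF JOINT OWNERSHIP

Theorem 4.1 holds uniformly over budget distributions, whereas Theorem 6.5 deteriorates when liberal users are rare. We now show that this is unavoidable, regardless of running time.

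Consider a graph made of many isolated edges and fewer stars. A mechanism that knows the graph can count the isolated edges directly, and estimate the stars from their edges with two liberal endpoints. A mechanism that does not know the graph cannot tell whether such an edge belongs to a star, because the rest of the star is protected by conservative users.

**Theorem 7.1.** Let $\ell\ge2$ and $k=\lfloor\ell/2\rfloor$. For every integer $s\ge2$, there is a budget distribution on two values with $\kappa=\Theta(s^{3/k})$ for which the following holds. Every private mechanism has an instance $\mathbf I$, with values in $\{0,1\}$ and $\mathrm{Sum}(\mathbf I)=O(s^{10})$, on which its error exceeds

$$10^{-4}s\cdot\mathrm{OPT}(\mathbf I)$$

with probability greater than 0.1. The factor $10^{-4}s$ is $\Omega(\kappa^{k/3})$.

*Proof.* Set

$$c=\frac1{200},\qquad\pi=\frac c{s^3},\qquad S=\frac{s^{10}}{c^3},\qquad m=S\pi=\frac s{\pi^2},\qquad\varepsilon_0=\frac cm.$$

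Let $\phi=1$ with probability $\pi^{1/k}$, and $\phi=\varepsilon_0$ otherwise. Since $\varepsilon_0\le\pi$, the mean budget lies between $\pi^{1/k}$ and $2\pi^{1/k}$. This gives the claimed value of $\kappa$.

Form $S$ disjoint *slots*. Each slot has one center block and $s$ leaf blocks, and each block consists of $k$ users. A *spoke* is the union of the center with one leaf. A block is *liberal* if all its users have budget 1, which happens with probability $\pi$. A spoke is *open* if both its blocks are liberal. A given slot has two or more open spokes with probability at most $s^2\pi^3/2=c/(2m)$.

Let $\mathcal F$ be the following family of instances. In each slot, either exactly one spoke has value 1, or all $s$ spokes do, in which case the slot is a *star*. All other values are zero, and there are at most $2m$ stars. Every instance in $\mathcal F$ has sum at most $2S$.

*Every $\mathbf I\in\mathcal F$ has $\mathrm{OPT}(\mathbf I)\le1000m$.* Let $E_1$ contain the nonzero spokes of $\mathbf I$ outside its stars. Let $E_2$ contain each spoke in a star of $\mathbf I$ that is the only open spoke of its slot. On input $\mathbf J$, release

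$$\sum_{e\in E_1}\min\{\mathbf J(e),1\}+\pi^{-2}\sum_{e\in E_2}\min\{\mathbf J(e),1\}+\frac1{\varepsilon_0}\mathrm{Lap}(1).$$

Each user belongs to at most one spoke in $E_1\cup E_2$. The owners of spokes in $E_2$ have budget 1, and $\pi^{-2}\le1/\varepsilon_0$. So this mechanism is private.

Except with probability $c$, no star has two open spokes. In that case the output is unchanged if $E_2$ is replaced by the set of all open spokes in stars. The latter estimator is unbiased on every $\mathbf J\preceq\mathbf I$, and its variance is at most

$$2m\,\pi^{-4}(s\pi^2+s^2\pi^3)+2(200m)^2\le4m^2+2(200m)^2\le(300m)^2.$$

By Chebyshev's inequality, the error exceeds $1000m$ with probability at most $0.09+c\le0.1$.

*No single mechanism has error $\alpha=ms/10$ throughout $\mathcal F$.* Suppose that a private $\mathcal M$ errs by more than $\alpha$ with probability at most 0.1 on every instance in $\mathcal F$.

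Draw $\mathbf J$ independently of $\Phi$, treating the slots independently. A slot becomes a star with probability $\pi$, and otherwise receives one uniformly random spoke. Obtain $\mathbf J'$ by reducing each star to one spoke. If the star has exactly one open spoke, keep that one. Otherwise keep a uniformly random spoke.

Given $\Phi$, the slots of $\mathbf J'$ are independent. The spoke in a slot is uniform unless the slot has exactly one open spoke. Such a slot occurs with probability at most $s\pi^2$, and there the $\chi^2$ divergence from uniform is $\pi^2(s-1)$.

Let $\mathbf J''\in\mathcal F$ have one uniform spoke in each slot, independently of $\Phi$. Then

$$\mathrm{KL}\big((\Phi,\mathbf J')\,\|\,(\Phi,\mathbf J'')\big)\le Ss^2\pi^4=c.$$

By Pinsker's inequality, $\mathcal M$ errs on $\mathbf J'$ with probability at most $0.1+0.05$.

Let $\mathcal G$ be the event that $\mathbf J$ has between $m/2$ and $2m$ stars, none with two open spokes. By Chebyshev's inequality and a union bound, $\Pr[\mathcal G]\ge1-4/m-c/2\ge1-2c$. On $\mathcal G$, we have $\mathbf J\in\mathcal F$ and

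$$\mathrm{Sum}(\mathbf J)-\mathrm{Sum}(\mathbf J')\ge(s-1)m/2>2\alpha.$$

On $\mathcal G$, we can also pass from $\mathbf J$ to $\mathbf J'$ using only steps at users with budget $\varepsilon_0$. A star whose center is not liberal needs one step, at a conservative user in the center. A star with a liberal center needs at most $s$ steps, because every deleted spoke has a conservative user in its leaf. The expected total budget of these steps is at most $m\varepsilon_0(1+\pi s)\le2c$.

Averaging Lemma 3.4 over $\mathcal G$ now gives $0.1+0.15\ge1-4c$, a contradiction.

So on some $\mathbf I\in\mathcal F$, the error exceeds $ms/10\ge10^{-4}s\cdot\mathrm{OPT}(\mathbf I)$ with probability greater than 0.1. □

For these instances we may take $N=O(s^{10})$. The loss is then $\Omega(N^{1/10})$, so it cannot be absorbed into logarithmic factors. Also, $\varepsilon_0\ge1/S\ge1/n$, so the budgets lie in the range considered in [19].

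## 8 CONCLUSION AND FUTURE DIRECTIONS

When budgets are i.i.d. and independent of the data, much of what personalized truncation removes can be recovered. For constant $\ell$ and $\kappa$, the optimal error on each instance is determined up to logarithmic factors by the users' totals, and a polynomial-time mechanism attains it. As $\kappa$ grows, instance optimality remains possible for singly owned values, but fails for jointly owned ones.

Three questions remain. First, the exponent of $\kappa$ is only known to lie between $\lfloor\ell/2\rfloor/3$ and $2\ell$. Second, Theorem 6.5 assumes one budget distribution for all users, and it would be useful to allow a separate one for each private relation. Third, we have not optimized the constants or logarithmic factors, and have run no experiments. A practical version of Algorithm 2 will need a smaller linear program and a tighter analysis.
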